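\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A direct proof of the spectral distribution of Galerkin matrices with GB-splines on the unit square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note gives an elementary proof of the main result of Roman \cite[Theorems 6.1 and 6.2]{roman}. That result describes the eigenvalue distribution of the Galerkin matrices of $-\Delta+\beta\cdot\nabla+\gamma$ on the unit square, for constant coefficients and maximally smooth hyperbolic or trigonometric generalized B-splines (GB-splines) on uniform meshes. We cover all fixed degrees $p_1,p_2\ge1$, in both the nested and the non-nested case.

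The proof in \cite{roman} builds on \cite{RMS} and follows the polynomial case \cite[Theorem 18]{GMPSS}. It splits the matrix into a two-level Toeplitz part, a part of small rank and lower-order terms. It then relies on a multilevel Szeg\H{o} theorem \cite{tilli} and on a theorem about non-Hermitian perturbations \cite{GS}. The later perturbation theorem of \cite{BS} has lighter hypotheses, and the theory of generalized locally Toeplitz sequences handles more general problems \cite{GMSSS}. These routes still find the distribution of a Hermitian sequence first and transfer it afterwards.

We replace both theorems, together with their proofs, by one short computation (Lemma \ref{lem:spec}), which pairs the eigenvalues of the non-Hermitian matrix directly with the values of the symbol. Its only tools are the Schur form, Parseval's identity and the Cauchy--Schwarz inequality, and its hypothesis is checked by counting entries. There are no rank or spectral norm estimates, no matching of eigenvalues, and no approximation of test functions. The computation also yields an error bound.

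The ingredients have known sources. The estimate for the triangular part of the Schur form is the device of Kahan \cite{kahan}. Doubly stochastic weights built from a unitary matrix come from Hoffman and Wielandt \cite{HW}. Continuous weights of this kind underlie Berezin's inequalities \cite{berezin}, whose use for Szeg\H{o} theorems is developed in \cite{LS}. Measuring the truncation error in the Frobenius norm is also classical, see \cite{BO}. Our contribution is to combine these ideas so that no intermediate spectrum has to be studied.

The proof occupies Sections \ref{sec:gb}--\ref{sec:2d}. Section \ref{sec:cond}, which it does not use, recovers the one-dimensional eigenvalue and conditioning bounds of \cite{roman}.

\section{Preliminaries on GB-splines}\label{sec:gb}

Here we define the univariate matrices and describe their entries. It is convenient to stretch $[0,1]$ to $[0,n]$, $n\ge2$, so that the knots become
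\[
\tau_i:=\min\{\max\{i,0\},n\},\qquad i\in\ZZ,
\]
and a phase parameter $\mu$ becomes the \emph{local phase} $a=\mu/n$. We call $a$ \emph{admissible} if $a\ge0$ in the hyperbolic case, and if $0\le a<\pi$ in the trigonometric case. Put, respectively,
\[
V_a(t):=\frac{\sinh(at)}{\sinh a}\qquad\text{or}\qquad V_a(t):=\frac{\sin(at)}{\sin a}.
\]
With $V_0(t):=t$, which gives the polynomial B-splines, $V_a(t)$ is smooth in $(a,t)$ for all admissible $a$. The GB-splines are defined by
\begin{gather*}
B_{i,1}(t):=\begin{cases}
V_a(t-\tau_i), & \tau_i\le t<\tau_{i+1},\\
V_a(\tau_{i+2}-t), & \tau_{i+1}\le t<\tau_{i+2},\\
0, & \text{elsewhere},
\end{cases}\\
B_{i,q+1}:=P_{i,q}-P_{i+1,q},\qquad
P_{i,q}(t):=\frac{\int_{-\infty}^tB_{i,q}}{\int_\RR B_{i,q}},
\end{gather*}
where $P_{i,q}$ means the unit step at $\tau_i$ if $\tau_i=\tau_{i+q+1}$. From spline theory \cite{KS,RMS} we take only the facts which make the Galerkin method well defined: the denominator is positive when $\tau_i<\tau_{i+q+1}$, and
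\[
B_{i,p}\in H_0^1(0,n)\qquad\text{for } i\in J:=\{1-p,\dots,n-2\}.
\]
The functions $x\mapsto B_{i,p}(nx)$, $i\in J$, are the basis functions $N_{i+p+1,p}^{\mathbb{Q}_\mu}$ of \cite{roman}. The normalized mass, advection and stiffness matrices are
\[
M_{ij}:=\int_0^nB_{i,p}B_{j,p},\quad
H_{ij}:=\int_0^nB_{i,p}B_{j,p}',\quad
K_{ij}:=\int_0^nB_{i,p}'B_{j,p}',\qquad i,j\in J.
\]
\emph{Throughout the note, a matrix is extended by zero rows whenever a row index falls outside its index set.}

Let $\phi$ be the cardinal GB-spline, that is, the function produced by the same recurrence on the knots $0,1,\dots,p+1$. The symbols $h_p^a$ and $f_p^a$ are the functions on $[-\pi,\pi]$ with Fourier coefficients
\[
\widehat h_p^a(k):=\int_\RR\phi(t-k)\phi(t)\,dt,\qquad
\widehat f_p^a(k):=\int_\RR\phi'(t-k)\phi'(t)\,dt .
\]
These coefficients are real, even in $k$, and zero for $|k|>p$, so both symbols are real trigonometric polynomials. For $a=0$ they are the polynomial symbols $h_p$ and $f_p$ of \cite{GMPSS}.

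\begin{lemma}\label{lem:entries}
Fix $p\ge1$ and an admissible $\bar a$, and let $a\in[0,\bar a]$.
\begin{enumerate}
\item The entries of $M,H,K$ vanish for $|i-j|>p$, and are bounded uniformly in $n$ and $a$.
\item If $p\le j\le n-2p-1$, then $M_{ij}=\widehat h_p^a(i-j)$ and $K_{ij}=\widehat f_p^a(i-j)$ for all $i\in\ZZ$. These coefficients are Lipschitz functions of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The following three properties hold for $q=1$ and are preserved by the recurrence. First, $B_{i,q}$ vanishes outside $[\tau_i,\tau_{i+q+1}]$. Second, on each interval $(k,k+1)$, $k\in\ZZ$, it agrees with a smooth function of $(a,t)\in[0,\bar a]\times[k,k+1]$. Third, $B_{i,q}(\,\cdot+\tau_i)$ depends only on $a$ and on the $q+1$ gaps between $\tau_i,\dots,\tau_{i+q+1}$.

The first property gives the band structure. Each gap is $0$ or $1$, and inside the band $\tau_i-\tau_j$ is an integer of modulus at most $p$. Hence every entry belongs to a finite list of smooth functions of $a\in[0,\bar a]$, and this list does not depend on $n$. This gives the uniform bound and the Lipschitz property.

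Finally, if $p\le j\le n-2p-1$ and $|i-j|\le p$, then $0\le i,j\le n-p-1$. Thus $i,j\in J$, $B_{i,p}=\phi(\,\cdot-i)$ and $B_{j,p}=\phi(\,\cdot-j)$, which proves the two identities. If $|i-j|>p$, both sides of each identity vanish.
\end{proof}

\section{Preliminaries on spectral analysis}\label{sec:spec}

We next prove the only spectral tool that we need. Write $\langle u\rangle$ for the mean of $u$ over $[-\pi,\pi]^2$, and $\widehat u(k):=\langle u\,\e^{-\ii k\cdot\theta}\rangle$ for $k\in\ZZ^2$. A sequence of matrices $X_n$ of sizes $m_n\to\infty$ is distributed like $g$ in the sense of the eigenvalues, written $\{X_n\}\sim_\lambda g$, if
\[
\frac1{m_n}\sum_{j=1}^{m_n}F(\lambda_j(X_n))\longrightarrow\langle F(g)\rangle
\qquad\text{for all } F\in C_c(\CC).
\]
The modulus of continuity $\omega(F,\varepsilon):=\sup_{|z-w|\le\varepsilon}|F(z)-F(w)|$ of such an $F$ tends to $0$ with $\varepsilon$. Cutting a segment into pieces of length at most $\varepsilon$ gives
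\begin{equation}\label{eq:omega}
|F(z)-F(w)|\le\Bigl(1+\frac{|z-w|}{\varepsilon}\Bigr)\,\omega(F,\varepsilon),\qquad z,w\in\CC .
\end{equation}
The Frobenius norm is denoted by $\|\cdot\|_{\rm F}$.

\begin{lemma}\label{lem:spec}
Let $I\subset\ZZ^2$ have $m$ elements, and let $X=[X_{kl}]_{k,l\in I}$ be a complex matrix with eigenvalues $\lambda_1,\dots,\lambda_m$. Let $g\in L_2([-\pi,\pi]^2)$ be real-valued, and set
\[
E:=\bigl[\,\widehat g(k-l)-X_{kl}\,\bigr]_{k\in\ZZ^2,\ l\in I}.
\]
If $\varepsilon>0$ and $\|E\|_{\rm F}^2\le m\varepsilon^2$, then for every $F\in C_c(\CC)$
\[
\Bigl|\frac1m\sum_{j=1}^mF(\lambda_j)-\langle F(g)\rangle\Bigr|\le4\,\omega(F,\varepsilon).
\]
\end{lemma}

\begin{proof}
Take a Schur form $XW=W(\Lambda+U)$, with $W$ unitary, $\Lambda=\operatorname{diag}(\lambda_j)$ and $U$ strictly upper triangular. Then $U$ is the strictly upper triangular part of $W^*(X-X^*)W$. Since $[\widehat g(k-l)]_{k,l\in I}$ is Hermitian,
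\[
\|U\|_{\rm F}\le\|X-X^*\|_{\rm F}\le2\|E\|_{\rm F}.
\]
Put $u_j(\theta):=\sum_{l\in I}W_{lj}\e^{\ii l\cdot\theta}$. As $W$ is unitary,
\begin{equation}\label{eq:weights}
\langle|u_j|^2\rangle=1\ \text{ for every } j,\qquad
\sum_{j=1}^m|u_j(\theta)|^2=m\ \text{ for every }\theta .
\end{equation}
The $k$-th Fourier coefficient of $(g-\lambda_j)u_j$ is the $(k,j)$ entry of $(E+X)W-W\Lambda=EW+WU$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\frac1m\sum_{j=1}^m\bigl\langle|g-\lambda_j|^2|u_j|^2\bigr\rangle
=\frac1m\|EW+WU\|_{\rm F}^2\le(3\varepsilon)^2 .
\end{equation}
Using \eqref{eq:weights} and \eqref{eq:omega}, we obtain
\begin{align*}
\Bigl|\frac1m\sum_jF(\lambda_j)-\langle F(g)\rangle\Bigr|
&=\Bigl|\frac1m\sum_j\bigl\langle(F(\lambda_j)-F(g))\,|u_j|^2\bigr\rangle\Bigr|\\
&\le\omega(F,\varepsilon)\Bigl(1+\frac1{\varepsilon m}\sum_j\bigl\langle|g-\lambda_j|\,|u_j|^2\bigr\rangle\Bigr).
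\end{align*}
By the Cauchy--Schwarz inequality, \eqref{eq:weights} and \eqref{eq:parseval}, the last factor is at most $1+3$.
\end{proof}

\section{The two-dimensional elliptic problem}\label{sec:2d}

Let $\Omega=(0,1)^2$, $\beta=(\beta_1,\beta_2)\in\RR^2$, $\gamma\ge0$ and $\mathrm f\in L_2(\Omega)$. The problem to be discretized is
\[
-\Delta u+\beta\cdot\nabla u+\gamma u=\mathrm f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]

\subsection{Construction of the matrices}

In direction $r=1,2$ we use $n_r$ intervals, a degree $p_r\ge1$, and hyperbolic or trigonometric GB-splines with admissible local phase $a_r=\mu_r/n_r$. Let $J_r,M_r,H_r,K_r$ be the corresponding objects of Section \ref{sec:gb}. The Galerkin basis consists of the products
\[
\varphi_k(x,y):=B_{i,p_1}(n_1x)\,B_{i',p_2}(n_2y),\qquad k=(i',i)\in I:=J_2\times J_1 .
\]
The Galerkin matrix $A$ has size $m=(n_1+p_1-2)(n_2+p_2-2)$ and entries
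\[
A_{kl}:=\int_\Omega\bigl(\nabla\varphi_l\cdot\nabla\varphi_k
+(\beta\cdot\nabla\varphi_l)\varphi_k+\gamma\varphi_l\varphi_k\bigr).
\]
Separating the variables gives
\begin{multline}\label{eq:A}
A=\frac{n_1}{n_2}M_2\otimes K_1+\frac{n_2}{n_1}K_2\otimes M_1\\
+\frac{\beta_1}{n_2}M_2\otimes H_1+\frac{\beta_2}{n_1}H_2\otimes M_1
+\frac{\gamma}{n_1n_2}M_2\otimes M_1 .
\end{multline}

\subsection{Spectral distribution}

The nested and non-nested cases can be treated together. Fix $p_1,p_2,\beta,\gamma$, let $n_1\to\infty$, and suppose that $n_2/n_1\to\nu\in(0,\infty)$ and that each $a_r$ tends to an admissible limit $b_r$. Set
\[
g:=\frac1\nu\,h_{p_2}^{b_2}\otimes f_{p_1}^{b_1}+\nu\,f_{p_2}^{b_2}\otimes h_{p_1}^{b_1},
\]
where $(u\otimes v)(\theta_1,\theta_2):=u(\theta_1)v(\theta_2)$, and
\[
\eta:=n_1^{-1/2}+|n_2/n_1-\nu|+|a_1-b_1|+|a_2-b_2|\longrightarrow0 .
\]
We estimate $E=[\widehat g(k-l)-A_{kl}]_{k\in\ZZ^2,\,l\in I}$ column by column. Each local phase stays in a compact interval of admissible values, so Lemma \ref{lem:entries} applies. By its first part, every column of $E$ has at most $(2p_1+1)(2p_2+1)$ nonzero entries, all of size $O(1)$.

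Call the column $l=(j',j)$ \emph{interior} if $p_1\le j\le n_1-2p_1-1$ and $p_2\le j'\le n_2-2p_2-1$. For such a column and every $k=(i',i)\in\ZZ^2$, formula \eqref{eq:A} and the lemma give
\begin{align*}
A_{kl}&=\frac{n_1}{n_2}\,\widehat h_{p_2}^{a_2}(i'-j')\,\widehat f_{p_1}^{a_1}(i-j)
+\frac{n_2}{n_1}\,\widehat f_{p_2}^{a_2}(i'-j')\,\widehat h_{p_1}^{a_1}(i-j)+O(n_1^{-1})\\
&=\widehat g(k-l)+O(\eta),
\end{align*}
uniformly in $k$ and $l$. At most $4p_r-2$ indices of $J_r$ have been excluded, so only $O(m/n_1)$ columns are not interior. Therefore
\[
\|E\|_{\rm F}^2=O(m\eta^2)+O(m/n_1)=O(m\eta^2).
\]
By Lemma \ref{lem:spec}, there is a constant $C$, independent of $n_1$ and $F$, such that
\begin{equation}\label{eq:main}
\Bigl|\frac1m\sum_{j=1}^mF(\lambda_j(A))-\langle F(g)\rangle\Bigr|\le4\,\omega(F,C\eta)
\qquad\text{for all }F\in C_c(\CC).
\end{equation}
The right-hand side tends to $0$, so $\{A\}\sim_\lambda g$. The two theorems of \cite[Section 6]{roman} are special cases.

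\begin{theorem}[nested case]\label{th:nested}
Fix $p_1,p_2\ge1$ and $\alpha_1,\alpha_2>0$, and take $\mu_r=\alpha_r$, with $n_r>\alpha_r/\pi$ in the trigonometric case. If $n_1\to\infty$ and $n_2/n_1\to\nu\in(0,\infty)$, then
\[
\{A\}\sim_\lambda\frac1\nu\,h_{p_2}\otimes f_{p_1}+\nu\,f_{p_2}\otimes h_{p_1}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:main} with $a_r=\alpha_r/n_r$ and $b_r=0$.
\end{proof}

\begin{theorem}[non-nested case]\label{th:nonnested}
Fix $p_1,p_2\ge1$ and $\alpha_1,\alpha_2>0$, with $\alpha_r<\pi$ in the trigonometric case, and take $\mu_r=n_r\alpha_r$. If $n_1\to\infty$ and $n_2/n_1\to\nu\in(0,\infty)$, then
\[
\{A\}\sim_\lambda\frac1\nu\,h_{p_2}^{\alpha_2}\otimes f_{p_1}^{\alpha_1}
+\nu\,f_{p_2}^{\alpha_2}\otimes h_{p_1}^{\alpha_1}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:main} with $a_r=b_r=\alpha_r$.
\end{proof}

\begin{remark}
If $n_2=\nu n_1+O(1)$, as in \cite{roman}, then in both cases the error in \eqref{eq:main} is $O(n_1^{-1/2})$ for every Lipschitz test function.
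\end{remark}

\begin{remark}
In \cite{RMS} the cardinal GB-spline is scaled to have integral one. This agrees with our $\phi$ if $p\ge2$ or $a=0$. For $p=1$ and $a>0$ the two differ by a constant factor, so in Theorem \ref{th:nonnested} the basis and the symbol must be given the same scaling. Either scaling may be used, since changing it multiplies $A$ and $g$ by the same constant.
\end{remark}

\section{Minimal eigenvalues and conditioning}\label{sec:cond}

The finiteness argument of Lemma \ref{lem:entries} also gives the bounds of \cite[Theorems 2.1, 2.3 and 3.2]{roman}. We use the classical passage from local linear independence to stability, in place of the pointwise comparison with polynomial B-splines made there. In this section $\beta\in\RR$ and $\gamma\ge0$ are fixed, $A:=nK+\beta H+\frac\gamma nM$ is the one-dimensional Galerkin matrix, and $\re A:=(A+A^*)/2$.

\begin{theorem}
Fix $p\ge1$ and an admissible $\bar a$. There are $c,C>0$ such that, for all $n\ge2$, all $a\in[0,\bar a]$ and every eigenvalue $\lambda$ of $A$,
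\begin{gather*}
\lambda_{\min}(M)\ge c,\qquad K\ge\frac{\pi^2}{n^2}M,\\
|\lambda|\ge\lambda_{\min}(\re A)\ge\frac{c(\pi^2+\gamma)}n,\qquad
\kappa_2(A)\le Cn^2 .
\end{gather*}
\end{theorem}

\begin{proof}
For $0\le k<n$, the functions $B_{k-q,q},\dots,B_{k,q}$ are linearly independent on $(k,k+1)$. For $q=1$ this follows from their limits at the endpoints. For the inductive step, on this interval we have
\[
\sum_{i=k-q-1}^kx_iB_{i,q+1}=x_{k-q-1}+\sum_{i=k-q}^k(x_i-x_{i-1})P_{i,q}.
\]
If this function vanishes, differentiation shows that the $x_i$ are all equal, and then they are all zero.

The Gram matrix of $B_{k-p,p},\dots,B_{k,p}$ on $(k,k+1)$ is therefore positive definite. As in Lemma \ref{lem:entries}, it belongs to a finite list, independent of $n$, of continuous functions of $a\in[0,\bar a]$. Its eigenvalues are thus at least some fixed $c>0$, and summing over $k$ gives $\lambda_{\min}(M)\ge c$.

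The bound on $K$ is Poincar\'e's inequality $\int_0^n|v'|^2\ge\pi^2n^{-2}\int_0^n|v|^2$ for $v\in H_0^1(0,n)$. Integration by parts shows that $H$ is skew-symmetric, so $\re A=nK+\frac\gamma nM$. For every unit vector $x$ we then have
\[
\|Ax\|\ge x^*(\re A)x\ge\lambda_{\min}(\re A)\ge\frac{c(\pi^2+\gamma)}n .
\]
This bounds $|\lambda|$ and gives $\|A^{-1}\|=O(n)$. Finally, $\|A\|=O(n)$, because $A$ has fixed bandwidth and entries of size $O(n)$.
\end{proof}

\end{document}
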